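# General Multisplitting of Numerical Attributes with Sublinearly Many Cut Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal partitions of a numerical value range can be found on boundary points, and even on segment borders. A sample of $n$ examples may, however, have $n-1$ of either. We prove that polynomially fewer candidates always suffice when the arity is bounded by $k$ and there are $m$ classes. Every sample has a set of at most $24k2^kn^{1-\varepsilon}$ segment borders, with an explicit $\varepsilon=\varepsilon(k,m)>0$, on which every quasi-concave evaluation function has an optimal partition. The same set serves Information Gain, Gini Index, Training Set Error, Gain Ratio, and Normalized Distance Measure. For two classes we obtain $\varepsilon=1/(3\cdot7^{k-2})$, and we show that no value above $1/(3\cdot 6^{k-2})$ is possible. For fixed $k$ and $m$, all these functions can consequently be optimized exactly in strongly subquadratic time.

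**Keywords:** numerical attributes, optimal partitions, boundary points, evaluation functions, lattice polytopes

## 1. Introduction

A decision tree learner that tests a numerical attribute has to divide its value range into intervals. The learner sorts the examples, ranks candidate partitions with an evaluation function, and keeps the best one. The cost of this search is governed by the number of thresholds that it considers. It is therefore useful to discard thresholds in advance, preferably in a way that does not depend on the evaluation function.

Fayyad and Irani (1992) showed that binary splitting by entropy needs only the *boundary points*. Elomaa and Rousu (1999) extended this to multiway partitions and to a wide range of functions. For cumulative functions they obtained an $O((k+m)B^2)$ search algorithm, where $B$ is the number of boundary points, by refining the dynamic programming of Fulton, Kasif, and Salzberg (1995). Later they reduced the candidates to the *segment borders* and showed these to be necessary for strictly convex criteria (Elomaa & Rousu, 2002, 2004). To our knowledge, segment borders are the smallest function-independent candidate set known for multisplitting with the standard criteria.

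Neither reduction helps in the worst case. If two classes alternate along the value range, every threshold is a segment border. When the arity is unlimited this cannot be avoided, since entropy is then minimized only by cutting everywhere. We show that the situation changes when the arity is bounded. The contributions are as follows.

- We identify the smallest candidate set that serves all *quasi-concave* evaluation functions at arity at most $k$. Our main result (Theorem 3) is that it has $O(n^{1-\varepsilon})$ elements in every sample, for all fixed $k$ and $m$.
- We verify that the functions studied by Elomaa and Rousu (1999) belong to this class. This gives exact optimization in time $O(n^{2-2\varepsilon})$ for the cumulative ones, and $O(n^{2-2\varepsilon}\log n)$ for Gain Ratio and Normalized Distance Measure.
- We prove lower bounds of the same form (Theorem 6). For two classes, the worst-case size of the smallest candidate set lies between
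$$\Omega\left(n^{1-1/(3\cdot 6^{k-2})}\right)\quad\text{and}\quad O\left(n^{1-1/(3\cdot 7^{k-2})}\right).$$
For three-way splits the exponents are $17/18$ and $20/21$. The exponential decay of $\varepsilon$ with $k$ is unavoidable even for ordinary impurity measures.

Section 2 fixes the setting and recalls the earlier theorem. Section 3 proves the upper bound, and Section 4 applies it to particular functions. Section 5 constructs samples that require many candidates. Section 6 discusses related research and the scope of the results, and Section 7 concludes. The algorithms are analyzed in Appendix A.

## 2. Problem setting

### 2.1. Partitions and their tables

The sample $S$ consists of $n$ examples from $m\ge2$ classes, sorted by the value of a numerical attribute. A maximal run of examples with equal value is a *bin*. A *position* is an integer $t\in\{0,\dots,n\}$ such that the first $t$ examples form a union of bins. Positions other than $0$ and $n$ are *cut points*.

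Let $p(t)\in\mathbb Z^m$ be the vector of class counts of the first $t$ examples, and let $|x|$ denote the sum of the coordinates of $x$. For $t\le t'$, the vector $p(t')-p(t)$ is non-negative and $|p(t')-p(t)|=t'-t$.

Throughout, $k\ge2$ and $r=k-1$. A *$k$-split* is a sequence $\mathbf t=(t_1,\dots,t_r)$ of positions with $0=t_0\le t_1\le\dots\le t_r\le t_k=n$. Its *arity* is the number of its non-empty intervals. Thus $k$-splits represent all partitions of arity at most $k$. A split of arity one is *trivial*.

The *table* $X(\mathbf t)$ is the $k\times m$ matrix with rows $x_i=p(t_i)-p(t_{i-1})$. Different splits have different tables.

### 2.2. Boundary points and segment borders

A cut point is a *boundary point* unless all examples in its two adjacent bins have the same class. It is a *segment border* if these two bins have different class proportions. Every segment border is a boundary point.

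Evaluation functions are minimized unless we say otherwise. A function is *cumulative* if, up to a factor independent of the partition, it is a sum with one term for each interval. It is *useful* if every sample has an optimal $2$-split that is trivial or cuts at a boundary point.

**Theorem 1** (Elomaa & Rousu, 1999, Theorems 2, 4, and 6). *Every cumulative and useful evaluation function has an optimal partition all of whose cut points are boundary points. So do Gain Ratio and Normalized Distance Measure. This remains true under an upper bound on the arity.*

### 2.3. Quasi-concave evaluation functions

Usefulness constrains a function only when examples of a single class move between intervals. This is too weak to allow a sublinear candidate set.

*Example.* For $m=2$ and an integer $c\ge0$, let
$$f_c(u,v)=-2\max\{0,\;v-u,\;u-v-1\}-\mathbf 1[(u,v)=(c+1,c)].$$
This function is concave along each row and column of the integer lattice. The value of a binary split under $\sum_i f_c(x_i)$ is therefore concave along any run of one class, so this cumulative function is useful.

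Now take an even $n>2c$, distinct attribute values, and labels $1,2,1,2,\dots$. A cut at an even position scores $0$, the cut at $2c+1$ scores $-3$, and all other cuts score $-2$. Hence these functions together need $n/2$ candidates already for $k=2$.

We use instead the following property, which the standard criteria share.

**Definition 1.** A real function $F$ on the $k$-splits of a sample is *quasi-concave* if $F(\mathbf t)\ge\min_iF(\mathbf t^i)$ whenever
$$X(\mathbf t)=\sum_i\alpha_iX(\mathbf t^i),\qquad \alpha_i>0,\quad\sum_i\alpha_i=1. \tag{1}$$

The definition requires neither cumulativity nor differentiability. For a criterion that is maximized, we apply it to the negated criterion.

## 3. Multisplitting optimally on few cut points

We first determine which cut points are needed, and then count them.

**Definition 2.** A $k$-split is *extreme* if its table is a vertex of the convex hull of the tables of all $k$-splits. The set of cut points that occur in extreme $k$-splits is denoted by $E_k$.

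**Theorem 2.** *Every quasi-concave function has an optimal $k$-split whose cut points lie in $E_k$. Every set of cut points with this property contains $E_k$. All members of $E_k$ are segment borders.*

**Proof:** The table of an optimal split is a convex combination of vertices. By Definition 1, one of these vertices is optimal too. Conversely, each vertex is the unique minimizer of some linear function of the table, and linear functions are quasi-concave.

Suppose that a split uses a cut point $t$ that is not a segment border. Let $t^-$ and $t^+$ be the neighboring positions. Then $p(t)$ lies strictly inside the line segment from $p(t^-)$ to $p(t^+)$. Moving all cuts at $t$ to $t^-$, or all of them to $t^+$, gives two splits. The original table lies strictly between their tables, so it is not a vertex. □

For the rest of the paper let
$$\gamma=(m+1)^{m-1},\qquad \varepsilon=\frac{1}{\gamma(1+m\gamma)^{k-2}}.$$
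For two classes, $\gamma=3$ and $\varepsilon=1/(3\cdot7^{k-2})$.

**Theorem 3.** *Every sample of $n$ examples has a set $C_k\supseteq E_k$ of segment borders with*
$$|C_k|\le 24\,k\,2^k\,n^{1-\varepsilon}.$$
*In particular, every quasi-concave evaluation function has an optimal partition of arity at most $k$ whose cut points all lie in $C_k$.*

The set $C_k$ is constructed explicitly. The idea is that a cut far from the other cuts can move by itself, whereas nearby cuts can move together to another place where the class counts between them are the same. In both cases the locations that must be kept correspond to points in *convex position*: none is a convex combination of the others. We begin by bounding the size of such sets, with an argument patterned on the cube lemma of Szemerédi (1969).

**Lemma 1.** *Let $Y$ be a set of positions within an interval of length $L\ge1$. If $p(Y)$ is in convex position, then $|Y|\le12L^{1-1/\gamma}$.*

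**Proof:** Suppose that $|Y|>12L^{1-1/\gamma}$. We construct sets $Y=Y_0\supseteq\dots\supseteq Y_{m-1}$ and non-zero vectors $d_1,\dots,d_{m-1}$ such that
$$p(Y_{h+1})+d_{h+1}\subseteq p(Y_h),\qquad \rho_h:=\frac{|Y_h|}{12L}\ge L^{-(m+1)^h/\gamma}. \tag{2}$$
The inequality holds for $h=0$. For any $h\le m-1$ it implies $|Y_h|\ge12$.

Given $Y_h$ with $h<m-1$, let $N=|Y_h|$. The $N-1$ gaps between consecutive elements have total length at most $L$. At least $(N-1)/2\ge N/4$ of them therefore have length at most $2L/(N-1)\le4L/N$. Since $N\le 2L$, the class count vectors of these gaps take at most $(1+4L/N)^m\le(6L/N)^m$ values.

Let $d_{h+1}$ be the most frequent of these vectors, and let $Y_{h+1}$ consist of the left ends of the gaps in which it occurs. Then
$$\rho_{h+1}\ge\frac{\rho_h}{4}(2\rho_h)^m\ge\rho_h^{m+1},$$
which establishes (2).

Choose distinct $a_1,a_2,a_3\in p(Y_{m-1})$. By (2), adding any subset of $d_1,\dots,d_{m-1}$ to any $a_i$ gives a point of $p(Y)$. The $m+1$ vectors $a_2-a_1$, $a_3-a_1$, $d_1,\dots,d_{m-1}$ are linearly dependent. Hence there are coefficients, not all zero, with
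$$\sum_i\alpha_ia_i+\sum_h\beta_hd_h=0,\qquad\alpha_1+\alpha_2+\alpha_3=0.$$
After changing all signs and renumbering the $a_i$ if necessary, we have $\alpha_2,\alpha_3\ge0$.

Put $z=a_1+\sum_{h:\beta_h<0}d_h$. The points
$$z+(a_2-a_1),\qquad z+(a_3-a_1),\qquad z+\operatorname{sgn}(\beta_h)d_h\quad(\beta_h\ne0)$$
belong to $p(Y)$ and differ from $z$. The weights $\alpha_2,\alpha_3,|\beta_h|$ are non-negative and not all zero, and the corresponding weighted average of these points is $z$. Since $z\in p(Y)$, this contradicts convex position. □

Next we define the candidate set. Let $b=\lfloor n^\varepsilon\rfloor$ and
$$L_j=b^{\gamma(1+m\gamma)^{j-1}},\qquad j=1,\dots,r.$$
These are integers between $1$ and $n$. Summing the geometric series in the exponent gives
$$\prod_{h<j}L_h^m=b^{(1+m\gamma)^{j-1}-1}=\frac{L_j^{1/\gamma}}{b}. \tag{3}$$

**Definition 3.** A *$1$-cluster* is a single position. For $j<r$, a *$(j+1)$-cluster* is a non-decreasing sequence obtained from a $j$-cluster by adding a position at its left or right end, at distance less than $L_j$ from that end. The *shape* of a cluster $(u_1,\dots,u_j)$ is the sequence of vectors $p(u_{i+1})-p(u_i)$, $1\le i<j$.

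Two $j$-clusters belong to the same *group* if they have the same shape and the same value of $\lfloor u_1/L_j\rfloor$. A cluster *survives* if its point $p(u_1)$ is a vertex of the convex hull of the corresponding points of all clusters in its group.

A shape determines the distances within a cluster. The clusters in a group are therefore translates of one another by less than $L_j$.

Let $C_k$ be the set of segment borders that occur in some surviving cluster.

**Lemma 2.** $E_k\subseteq C_k$.

**Proof:** Let $t_i$ be a cut point of an extreme split $\mathbf t$. We grow a run of consecutive members of $(t_1,\dots,t_r)$, starting from $t_i$ alone. If the run has $j$ members and an adjacent member of $(t_1,\dots,t_r)$ lies at distance less than $L_j$ from it, we add that member. The process ends with a $j$-cluster $(t_a,\dots,t_{a+j-1})$ that contains $t_i$ and is at distance at least $L_j$ from all remaining members.

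Replace this run by any cluster $(u_1,\dots,u_j)$ of its group. The run moves by less than $L_j$, so the result is again a $k$-split. Equality of shapes gives
$$p(u_{1+h})=p(u_1)+p(t_{a+h})-p(t_a),\qquad 0\le h<j.$$
The table of the new split is thus a fixed affine function of $p(u_1)$.

If the run did not survive, $p(t_a)$ would be a convex combination of the points $p(u_1)$ of other clusters in its group. Then $X(\mathbf t)$ would be a convex combination of other tables, which is impossible. So the run survives. Finally, $t_i$ is a segment border by Theorem 2. □

**Proof of Theorem 3:** By Theorem 2 and Lemma 2, it remains to count. A gap shorter than $L_h$ has at most $L_h^m$ possible class count vectors. Each extension of a cluster is made at one of two ends. By (3), the $j$-clusters therefore have at most $2^{j-1}L_j^{1/\gamma}/b$ shapes.

Each shape gives at most $n/L_j+1\le2n/L_j$ groups. By Lemma 1, each group has at most $12L_j^{1-1/\gamma}$ survivors, and each survivor has $j$ members. Hence
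$$|C_k|\le\sum_{j=1}^{r}\frac{2^{j-1}L_j^{1/\gamma}}{b}\cdot\frac{2n}{L_j}\cdot12L_j^{1-1/\gamma}\cdot j=\frac{24n}{b}\sum_{j=1}^rj2^{j-1}\le\frac{24\,r\,2^rn}{b}.$$
The claim follows from $b\ge n^\varepsilon/2$. □

*Example.* For two classes and three intervals, $L_1\approx n^{1/7}$ and $L_2\approx n$. If the two cuts are at least $L_1$ apart, each must be a hull vertex within a window of length $L_1$. This leaves $O(n/L_1^{1/3})$ candidates. Otherwise the middle interval has one of at most $L_1^2$ class count vectors, and each vector leaves $O(n^{2/3})$ locations. Both cases contribute $O(n^{20/21})$ cut points.

## 4. On the quasi-concavity of common evaluation functions

### 4.1. Impurity measures and coding costs

Let $f$ be concave on the non-negative orthant, with $f(0)=0$. We call $F=\sum_if(x_i)$ a *concave cumulative* function. In the multisplitting literature such functions are usually called convex.

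**Theorem 4.** *A concave cumulative function is quasi-concave. It remains so when a non-decreasing function of the arity is added to it.*

**Proof:** Under (1), concavity gives $F(\mathbf t^i)\le F(\mathbf t)$ for some $i$. Tables are non-negative, so a zero row of $X(\mathbf t)$ is also a zero row of $X(\mathbf t^i)$. The arity of $\mathbf t^i$ is therefore at most that of $\mathbf t$. □

If $I$ is a concave function of the class proportions, then $f(x)=|x|\,I(x/|x|)$ is concave. This covers Average Class Entropy, Gini Index, and Training Set Error. It also covers the maximization of Information Gain,
$$IG=H(S)-\sum_i\frac{|x_i|}{n}H\!\left(\frac{x_i}{|x_i|}\right),$$
where $H$ is the class entropy.

The same proof applies to the Balanced Gain $IG/\log_2h$, where $h$ is the arity and trivial splits score zero. If $IG(\mathbf t)=0$, there is nothing to prove. Otherwise some $\mathbf t^i$ has at least the same gain, is thus non-trivial, and has no greater arity.

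The code length of Wallace and Patrick (1993) for an interval with counts $x$ is
$$-\log_2\mathbb E\Big[\prod_j\theta_j^{x_j}\Big],$$
where $\theta$ has a symmetric Dirichlet distribution. It is concave by Hölder's inequality. For $V$ bins and arity $h$, the function $WP_{\rm cost}$ of Elomaa and Rousu (1999) adds $\log_2\binom{V-1}{h-1}$ and a constant to the sum of these lengths. It is therefore quasi-concave whenever $k\le(V+1)/2$.

### 4.2. Gain Ratio and Normalized Distance Measure

These functions are $GR=IG/\kappa$ and $ND=1-IG/\lambda$, where
$$\kappa=-\sum_i\frac{|x_i|}{n}\log_2\frac{|x_i|}{n},\qquad\lambda=-\sum_{i,j}\frac{x_{ij}}n\log_2\frac{x_{ij}}n.$$
In both cases we maximize a ratio $IG/Z$, in which $Z$ is concave in the table, non-negative, and positive on non-trivial splits. We give the ratio the value zero on trivial splits.

**Theorem 5.** *The functions $-GR$ and $ND$ are quasi-concave.*

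**Proof:** Assume (1), and let $\rho$ be the ratio of $\mathbf t$. All ratios are non-negative, so we may assume $\rho>0$. The function $IG-\rho Z$ is convex and vanishes at $X(\mathbf t)$. Hence
$$\sum_i\alpha_i\bigl(IG(\mathbf t^i)-\rho Z(\mathbf t^i)\bigr)\ge0.$$
Suppose that every $\mathbf t^i$ has ratio below $\rho$. Then no term of the sum is positive, and the term of any non-trivial split is negative. Thus all $\mathbf t^i$ are trivial. Convexity of $IG$ now gives $IG(\mathbf t)\le0$, contradicting $\rho>0$. □

Restricting the search to $C_k$ gives the following bounds, which are proved in Appendix A. We count arithmetic operations, comparisons, logarithms, and evaluations of $f$ at unit cost.

**Corollary 1.** *Fix $m\ge2$ and $k\ge3$. An optimal partition of arity at most $k$ can be found in time $O(n^{2-2\varepsilon})$ for each function of Section 4.1, and in time $O(n^{2-2\varepsilon}\log n)$ for $GR$ and $ND$.*

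## 5. Samples that require many cut points

In this section $m=2$, and asymptotic notation hides constants that depend only on $k$. A *proper impurity measure* is a strictly concave, symmetric function of the two class proportions that vanishes on pure intervals.

**Theorem 6.** *Fix $k\ge2$. For every sufficiently large $n$ the following hold.*

*(a) Some two-class sample of at most $n$ examples has $|E_k|=\Omega\big(n^{1-1/(3\cdot6^{k-2})}\big)$.*

*(b) Some two-class sample of at most $n$ examples has $\Omega\big(n^{1-1/3^{k-1}}\big)$ cut points, each of which occurs in the unique optimal $k$-split for some proper impurity measure.*

Both parts use one construction, which nests the convex lattice arcs of Jarník (1926) to depth $r$.

### 5.1. The construction

Put $K=4r$, $M=8k^3$, and $\sigma_l=4(r-l)$ for $l=1,\dots,r$.

A *path* is a finite sequence of points of $\mathbb Z^2$ with increasing first coordinates. *Width* means extent in the first coordinate. A path whose steps have slopes in $[-K,K]$ defines a sample: a step $(x,y)$ becomes a bin with $Kx+y$ examples of the first class and $3Kx-y$ of the second.

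Under this correspondence, points of the path are positions, and differences of points are related to class counts by an invertible linear map. The size of the sample is $4K$ times the width of the path.

Given a positive integer $W_l$, let $J_l(0),J_l(1),\dots$ be the path from the origin whose steps are the vectors
$$(a,\sigma_la+c),\qquad W_l<a\le2W_l,\quad0<c<a,\quad\gcd(a,c)=1,$$
in order of decreasing slope. The standard count of coprime pairs shows that this arc has $\Theta(W_l^2)$ points and width $\Theta(W_l^3)$. Its slopes are distinct and lie in $(\sigma_l,\sigma_l+1)$. Each of its points is therefore the unique maximizer of $y-sx$ on the arc for some $s\in[\sigma_l,\sigma_l+1]$.

We define *cores* and *gadgets* recursively. The core of level 1 is $J_1$, with a free parameter $W_1=W$. Suppose that the core of level $l$ has width $U_l$. Let $Q_l=U_l$ for part (a) and $Q_l=1$ for part (b), and put
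$$w_l=(M+2)U_l,\qquad D_l=(M+1)w_l,\qquad v_l=(1,\sigma_l+3).$$

- A *gadget* of level $l$ and type $q\in\{0,\dots,Q_l-1\}$ starts at a point called its *entry*. It takes the step $(MU_l+q)v_l$, called its *ramp*, to the first point of a copy of the core of level $l$, and then follows that core. Its width is at most $w_l$.
- For $l<r$, let $W_{l+1}=4Q_lD_l$ and
$$R_l(q)=\bigl(qD_l,\;(\sigma_{l+1}-1)qD_l-q^2\bigr).$$
The *core* of level $l+1$ consists, for every $j$ and $q$, of a gadget of level $l$ and type $q$ with its entry at $J_{l+1}(j)+R_l(q)$. Consecutive gadgets are joined by single steps, called *links*.

The whole path is a gadget of level $r$ and type $0$, followed by the closing step $(Mw_r,-Mw_r)$. Points in cores of level 1 are *marked*. Every unmarked point except the last is the entry of exactly one gadget. Note that $U_{l+1}\ge D_l\ge\max\{w_l,18U_l\}$.

**Lemma 3.** *The construction gives a path with slopes in $[-K,K]$. Let $\varphi(x,y)=y-\tau x$ with $\tau\in[\sigma_l,\sigma_l+2]$, and let $z$ strictly precede $z'$ on the path.*

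1. *If $z$ and $z'$ are not in the same gadget of level $l$, then $\varphi(z'-z)<0$.*
2. *If they are in the same core of level $l$, then $|\varphi(z'-z)|\le2KU_l$.*
3. *If $z$ is the entry of a gadget of level $l$ and $z'$ is in its core, then $\varphi(z'-z)>0$.*

**Proof:** The steps of $J_1$, the ramps, and the closing step have slopes in $[-K,K]$. We treat the links by induction on the level. In a core of level $l+1$, call $y-\sigma_{l+1}x$ the *excess* of a vector $(x,y)$.

The vector between consecutive entries of level $l$ has width $d\ge D_l$ and excess at most $2d$ in absolute value. Indeed, for a fixed $j$ its width is $D_l$ and its excess is $-D_l-2q-1$. When $j$ increases along the arc step with parameters $(a,c)$, its width is $a-(Q_l-1)D_l\ge3a/4$, and its excess is
$$0<c+(Q_l-1)D_l+(Q_l-1)^2\le3a/2.$$

A link is such a vector minus the displacement of a gadget of some width $w\le w_l$. Its width is $d-w\ge Mw_l$. By induction, and because $M\ge2K+2$, its absolute excess is at most $2d+2Kw\le3(d-w)$. Its slope therefore lies in $[\sigma_{l+1}-3,\sigma_{l+1}+3]\subseteq[-K,K]$.

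A step outside the gadgets of level $l$ is the closing step, a ramp of higher level, or a link in a core of higher level. It has slope at most $\sigma_l-1$ and width at least $Mw_l$, so it contributes at most $-Mw_l$ to $\varphi$. Moreover, any step contributes at most $2K$ times its width in absolute value, which proves claim 2.

In claim 1, the subpath from $z$ to $z'$ has $i\ge1$ outside steps and meets at most $i+1$ gadgets of level $l$. Since $M>4K$,
$$\varphi(z'-z)\le2K(i+1)w_l-iMw_l<0.$$
In claim 3, the ramp contributes at least $MU_l>2KU_l$, and claim 2 bounds the rest. □

Let $N_l$ be the number of marked points in a core of level $l$. Then $U_1=\Theta(W^3)$, $N_1=\Theta(W^2)$, and
$$U_{l+1}=\Theta\bigl((Q_lU_l)^3\bigr),\qquad N_{l+1}=\Theta\bigl((Q_lU_l)^2Q_lN_l\bigr).$$
It follows that $N_r=\Theta(U_r/W)$. The sample has size $\Theta(U_r)$, which is $\Theta(W^{3\cdot6^{r-1}})$ in part (a) and $\Theta(W^{3^r})$ in part (b). Choose $W$ so that the size is at most $n$ and is $\Omega(n)$. The number of marked points then meets the bounds of Theorem 6. It remains to show that every marked point is needed.

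### 5.2. Selecting a marked point

For a point $z$ of the path, let $e_l(z)$ be the entry of the gadget of level $l$ that contains $z$. If there is no such gadget, put $e_l(z)=z$. Also put $e_0(z)=z$. The *chain* of a marked point $z$ is the $k$-split with cuts at $e_{r-1}(z),\dots,e_0(z)$. Its first interval starts at $e_r(z)$, the first point of the path.

A marked point is specified by freely chosen indices $j_1,\dots,j_r$ and types $q_1,\dots,q_{r-1}$. With $q_r=0$, and omitting the last term when $l=1$,
$$e_{l-1}(z)-e_l(z)=(MU_l+q_l)v_l+J_l(j_l)+R_{l-1}(q_{l-1}).$$

Fix a marked point $z^*$ with indices $j_l^*$ and types $q_l^*$. Choose $s_l\in[\sigma_l,\sigma_l+1]$ so that $J_l(j_l^*)$ uniquely maximizes $y-s_lx$ on $J_l$. Below we choose positive weights satisfying
$$\mu_l\ge6\mu_{l+1}\qquad(l<r). \tag{4}$$
Given these weights, define
$$\Lambda_l(x,y)=\mu_l(y-s_lx),\qquad\Lambda_{r+1}=0,\qquad\varphi_l=\Lambda_l-\Lambda_{l+1}.$$

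We can write $\varphi_l=\nu_l(y-\tau_lx)$ with $0<\nu_l\le\mu_l$. Here $\tau_r=s_r$. For $l<r$, (4) and $3\le s_l-s_{l+1}\le5$ give
$$\tau_l=s_l+\frac{\mu_{l+1}(s_l-s_{l+1})}{\mu_l-\mu_{l+1}}\in[\sigma_l,\sigma_l+2].$$
Thus Lemma 3 applies to $\varphi_l/\nu_l$.

Write the cuts of an arbitrary $k$-split from left to right as points $a_{r-1},\dots,a_0$, and let $a_r$ be the first point of the path. The quantity
$$A=\sum_{l=1}^r\Lambda_l(a_{l-1}-a_l)=\sum_{l=1}^r\varphi_l(a_0-a_l) \tag{5}$$
is a linear function of the table. On chains it takes the separable form
$$A=\text{const}+\sum_{l=1}^r\Lambda_l(J_l(j_l))+\sum_{l=1}^{r-1}\Bigl[q_l\Lambda_l(v_l)+\Lambda_{l+1}(R_l(q_l))\Bigr]. \tag{6}$$

**Proof of Theorem 6(a):** Let $\mu_r=1$, and define the other weights downwards by
$$\mu_l(\sigma_l+3-s_l)=\mu_{l+1}\bigl((s_{l+1}-\sigma_{l+1}+1)D_l+2q_l^*\bigr).$$
Then $\mu_l\ge\mu_{l+1}D_l/3$, so (4) holds. The $l$th bracket in (6) equals $\mu_{l+1}(2q_lq_l^*-q_l^2)$, which is uniquely maximized at $q_l=q_l^*$. Together with the choice of the $s_l$, this makes the chain of $z^*$ the unique best chain.

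We now compare it with all splits. By claims 1 and 3 of Lemma 3, the point $e_l(z)$ is the unique maximizer of $\varphi_l(z-a)$ over the points $a$ up to and including $z$. By (5), a split with last cut $z$ therefore satisfies
$$A\le\bar A(z):=\sum_{l=1}^r\varphi_l(z-e_l(z)).$$
For marked $z$, equality holds exactly for the chain of $z$.

No unmarked point maximizes $\bar A$. Suppose that $z$ is an entry of level $h$, and let $z'$ be the next point. The terms with $l<h$ vanish at $z$ and are non-negative at $z'$. For $l\ge h$ we have $e_l(z')=e_l(z)$. Hence
$$\bar A(z')-\bar A(z)\ge\Lambda_h(z'-z)>0.$$
At the last point of the path $\bar A$ is zero. This is also its value at the first point, which is an entry.

The chain of $z^*$ is thus the unique maximizer of the linear function $A$ among all $k$-splits. It is extreme, and $z^*\in E_k$. □

**Proof of Theorem 6(b):** Now all types are zero. Choose the weights downwards so that $\varphi_l$ has the value $1$ on a ramp of level $l$:
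$$\mu_l(\sigma_l+3-s_l)=\frac1{MU_l}+\Lambda_{l+1}(v_l).$$
We have $2\le\sigma_l+3-s_l\le3$. For $l<r$ we also have $0\le\Lambda_{l+1}(v_l)\le7\mu_{l+1}$ and $U_{l+1}\ge18U_l$. Downward induction gives
$$\frac1{3MU_l}\le\mu_l\le\frac1{MU_l},$$
and (4) follows.

Define the *gain* of an interval with displacement $v$ as
$$g(v)=\sum_{l=1}^r\max\{0,\varphi_l(v)\}.$$
We show that the chain of $z^*$ uniquely maximizes the total gain.

Call an interval *good at level $l$* if it starts at the entry of a gadget of level $l$ and ends in the core of that gadget. An interval is good at no more than one level. Put $\eta=2K/M=r/k^3$. By Lemma 3, the $l$th term of $g$ lies in $[1-\eta,1+\eta]$ if the interval is good at level $l$, and in $[0,\eta]$ otherwise.

A chain has $r$ good intervals, so its gain is at least $r-r\eta$. A split with fewer than $r$ good intervals has gain at most $r-1+kr\eta$. This is smaller, because $(k+1)r\eta<1$. An optimal split therefore has at least $r$ good intervals.

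The last interval ends at the last point of the path and is not good, so the first $r$ intervals are all good. The first is good at level $r$. Each later one starts inside the core entered by its predecessor and hence has a lower level. The levels must be $r,r-1,\dots,1$, which means that the split is a chain.

Consider the interval of a chain from $e_l(z)$ to $e_{l-1}(z)$, with displacement $v$. By Lemma 3, $\varphi_h(v)<0$ for $h<l$, and $\varphi_l(v)>0$. Since $\tau_h<\tau_l$ for $h>l$, we also have $\varphi_h(v)>0$ for these $h$. Thus $g(v)=\Lambda_l(v)$. The last interval has gain zero by claim 1. The total gain of a chain therefore equals $A$, and by (6) the chain of $z^*$ is the unique optimum.

Finally, we turn $g$ into an impurity measure. An interval of slope $s$ has first-class proportion $\theta=(K+s)/(4K)\in[0,1/2]$. On this range,
$$I(\theta)=-g\bigl((1,\,4K\theta-K)\bigr)$$
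is concave and piecewise linear. The total impurity $\sum_i|x_i|I(\theta_i)$ is $-4K$ times the total gain.

Add an affine function that makes $I$ increasing with $I(0)=0$. This changes the value of every split by the same constant. Extend $I$ to $[0,1]$ by $I(\theta)=I(1-\theta)$, which preserves concavity. Adding a small positive multiple of $\theta(1-\theta)$ makes the measure proper. There are finitely many splits, so a sufficiently small multiple preserves the unique optimum. □

## 6. Discussion

Theorem 2 applies a familiar principle, that convex criteria are optimized at vertices. Fukuda et al. (1996) used convex hulls of class counts to find binary tests of least entropy. Hwang, Onn, and Rothblum (1999) studied polytopes of partitions of a set of vectors. Pishchagina et al. (2023) showed that the most likely single change point lies on the convex hull of the prefix sums.

For $k=m=2$, our matching bounds of order $n^{2/3}$ are the classical ones of Jarník (1926). Calders, Dexters, and Goethals (2007) met the same order for the borders of a binary stream. The new content of Theorems 3 and 6 is the multiway case, in which optimal cuts need not lie on the convex hull of the prefix counts.

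Another line of work prunes candidates during dynamic programming (Killick, Fearnhead, & Eckley, 2012; Tatti, 2013). Those methods work with the optimal partial solutions of a chosen cost function. The set $C_k$ is computed before any function is chosen, is sublinear on every sample, and also serves non-cumulative criteria.

The results are asymptotic. The set $C_k$ is never larger than the set of segment borders, but its guaranteed saving appears only for very large samples, and we make no claim about running times in practice. The bound counts examples, so an example with an integer weight counts with its multiplicity. Theorem 6 concerns candidate sets that serve a whole class of functions. It does not limit algorithms designed for one particular function.

## 7. Conclusion and future work

For bounded arity and a bounded number of classes, all but $O(n^{1-\varepsilon})$ thresholds can be discarded without losing the optimum of any quasi-concave evaluation function. For two classes, the best possible $\varepsilon$ is $2^{-\Theta(k)}$, both for this class and for impurity measures alone.

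The exact exponent remains open for $k\ge3$. Our bounds place the base of the exponential between $6$ and $7$ for quasi-concave functions, and between $3$ and $7$ for impurity measures. We have not optimized the dependence on $m$. It would also be useful to know the expected size of $E_k$ when the labels are independent of the attribute, because irrelevant attributes tend to have many boundary points.

## Appendix A: The search algorithm and its time requirement

We prove Corollary 1. Here $k$ and $m$ are constants. Sorting the sample and computing the vectors $p(t)$ and the segment borders takes time $O(n\log n)$.

### A.1. Computing the candidates

Enumerate the clusters according to Definition 3. By (3), for each $j$ this produces at most
$$(n+1)2^{j-1}\prod_{h<j}L_h=O\bigl(n^{1+1/(m\gamma)}\bigr)$$
sequences. Radix sorting by shape and first position removes duplicates and forms the groups within the same bound.

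For two classes, the points of each group are already in lexicographic order, so their convex hull takes linear time. Thus $C_k$ is found in time $O(n^{7/6})$.

In any fixed dimension, the $h$ hull vertices of $N$ points can be found in time $O(Nh)$ (Clarkson, 1994, with the linear programming algorithm of Megiddo, 1984). By Lemma 1, $h\le12n^{1-1/\gamma}$ in every group. The total time is therefore
$$O\bigl(n^{2-1/\gamma+1/(m\gamma)}\bigr)\subseteq O\bigl(n^{2-1/(2\gamma)}\bigr).$$
For $k\ge3$ we have $\varepsilon\le1/(7\gamma)$, so this is $O(n^{2-2\varepsilon})$.

### A.2. Searching among the candidates

If $C_k$ is empty, the trivial partition is optimal. Otherwise let $N=|C_k|+2=O(n^{1-\varepsilon})$. Form the directed graph on $C_k\cup\{0,n\}$ with an arc $(u,v)$ whenever $u<v$. Partitions of arity $h$ on $C_k$ correspond to routes from $0$ to $n$ with $h$ arcs.

Give the arc $(u,v)$ the cost $f(p(v)-p(u))$. The usual dynamic programming finds the best route for every $h\le k$ in time $O(N^2)$. Comparing these routes, with any arity penalty or divisor applied, optimizes the functions of Section 4.1.

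For a ratio $IG/Z$ we use the parametric technique of Megiddo (1979). Delete the arc $(0,n)$, so that all routes have $Z>0$, and let $\rho^*$ be the best ratio. The value $IG-\rho Z$ is a sum of arc weights that are affine in $\rho$, once $H(S)$ is distributed among the intervals in proportion to their sizes.

Let $P_h(v,\rho)$ be the greatest weight of a route from $0$ to $v$ with at most $h$ arcs. Then $P_k(n,\rho)$ has the sign of $\rho^*-\rho$. Any given number can therefore be compared with $\rho^*$ in time $O(N^2)$.

For $h=1,\dots,k$ we maintain a closed interval containing $\rho^*$ and, for each reachable $v$, one route that attains $P_h(v,\cdot)$ throughout that interval. For $h=1$ the interval is $[0,\infty)$. On the current interval, each $P_{h+1}(v,\cdot)$ is the upper envelope of at most $N$ known lines.

Compute these envelopes and sort their $O(N^2)$ breakpoints in time $O(N^2\log N)$. A binary search with $O(\log N)$ comparisons against $\rho^*$ shrinks the interval until no breakpoint lies in its interior. This restores the invariant.

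At the end, the route stored for $n$ attains $P_k(n,\rho^*)=0$ and hence has ratio $\rho^*$. The total time is $O(N^2\log N)$. By Theorems 3 and 5, this partition is optimal among all partitions of arity at most $k$. □
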